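# LINEAR OPERATORS FOR WHICH CLOSEDNESS CONDITIONS CHARACTERIZE STABLE FENCHEL DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $A:X\to Y$ is a continuous linear operator, stable Fenchel duality for $\inf_{x\in X}\{f(x)+g(Ax)\}$ is equivalent to a closedness condition on the conjugates together with a closure condition on the objective. We ask which linear operators, continuous or not, have this property. Between Banach spaces, and more generally between ultrabornological webbed spaces, they are exactly the continuous operators and the open operators. A closed operator between Banach spaces has the property if and only if it is bounded or surjective. The alternative fails, however, for operators with Borel graph: every closed unbounded operator onto a separable Banach space has a restriction with Borel graph which has the property and is neither continuous nor open. To prove this we construct, in every infinite dimensional separable Banach space, a proper Borel linear subspace meeting every infinite dimensional closed convex set.

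**Key words.** stable Fenchel duality, closedness conditions, discontinuous operators, unbounded operators, Borel subspaces

**AMS subject classifications.** Primary, 49N15, 90C25; Secondary, 46A30, 47A05

## 1. Introduction

Let $A:X\to Y$ be a linear operator between real locally convex Hausdorff spaces. Write $Y_A^*$ for the space of those $y^*\in Y^*$ for which $A^*y^*:=y^*\circ A$ is continuous. To proper convex functions $f$ on $X$ and $g$ on $Y$ there correspond the problems

$$(P_A)\quad \inf_{x\in X}\{f(x)+g(Ax)\},\qquad\qquad (D_A)\quad \sup_{y^*\in Y_A^*}\{-f^*(-A^*y^*)-g^*(y^*)\},$$

with values $v(P_A)\ge v(D_A)$. *Stable Fenchel duality* means that the two values agree and the supremum is attained, and that this remains true when any element of $X^*$ is added to $f$.

For lower semicontinuous (lsc) functions and continuous operators, stable duality is characterized by a closedness condition $(RC)_A$; see Boţ and Wanka [4] and Burachik, Jeyakumar, and Wu [5]. Li, Fang, López, and López [10] allowed arbitrary proper convex functions and arbitrary linear operators, and showed that stable duality is equivalent to an epigraph identity $(CC)_A$. They linked the two conditions through a closure condition $(ClS)_A$:

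$$(CC)_A\iff[(RC)_A\ \&\ (ClS)_A].\tag{1.1}$$

The three conditions are recalled in section 2. Unlike their duality theorems, the equivalence (1.1), which is [10, Proposition 3.8], assumes that $A$ is continuous. This leads to the question studied here: *for which linear operators does (1.1) hold for all $f$ and $g$?*

Unbounded operators have long been used in conjugate duality (see [12]), but the earlier characterizations known to us concern the functions or the feasible set. Zero duality gap and closure conditions for given functions are studied in [1, 6]. Ernst and Volle [9] described, in Euclidean spaces, the objectives and the feasible sets that never produce a duality gap. Ernst, Théra, and Zălinescu [8] described the closed convex subsets of a reflexive space that can be strictly separated from every disjoint closed convex set. Their property is the nearest relative of the condition $(SC)$ introduced below.

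Call $A$ *open* if it maps neighborhoods of $0$ in $X$ onto neighborhoods of $0$ in $Y$; such an operator is surjective. In section 3 we show that (1.1) holds for all $f,g$ satisfying the standing assumptions of [10] if and only if $A$ satisfies a separation condition $(SC)$. It is elementary that continuous operators and open operators do so. Our main results determine whether there are others.

- There are no others if $X$ and $Y$ are both ultrabornological and webbed, for instance Banach or Fréchet spaces (Theorem 4.2).
- There are no others if $X$ is normed, $Y$ is Banach, and $X$ is a countable union of continuously embedded Fréchet spaces on which $A$ is continuous (Theorem 5.3). This covers closed operators and differential operators defined on smooth functions.
- There are others among operators with Borel graph from an incomplete normed space into a separable Banach space. Their possible closures, among closed unbounded operators, are exactly the surjective ones (Theorem 6.3).

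The last result rests on a Diophantine construction of a Borel subspace (Theorem 6.2), which may be of independent interest. In section 7 we identify the closed operators between reflexive spaces for which a squared norm, in either position of $(P_A)$, excludes duality gaps.

## 2. Notations and preliminary results

We follow the terminology of [10, 13]. Dual spaces carry the weak* topology. We write $\delta_Z$ for the indicator function of a set $Z$, $\operatorname{cl}h$ for the lsc hull of a function $h$, and $\Gamma(X)$ for the set of proper lsc convex functions on $X$. Put

$$Q_g:=\{(A^*y^*,r):\ y^*\in Y_A^*,\ g^*(y^*)\le r\}\subseteq X^*\times\mathbb R .$$

A pair $(f,g)$ of proper convex functions is *admissible* if $A(\operatorname{dom}f)\cap\operatorname{dom}g\ne\emptyset$ and the functions $\operatorname{cl}f$, $\operatorname{cl}g$, and $\operatorname{cl}((\operatorname{cl}g)\circ A)$ are proper. These are the standing assumptions of [10, section 3]. For such a pair, the conditions in (1.1) are

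$$\begin{aligned}
(CC)_A&:\quad \operatorname{epi}(f+g\circ A)^*=\operatorname{epi}f^*+Q_g,\\
(RC)_A&:\quad \operatorname{epi}f^*+Q_g\ \text{ is closed},\\
(ClS)_A&:\quad \operatorname{cl}(f+g\circ A)=\operatorname{cl}f+\operatorname{cl}((\operatorname{cl}g)\circ A).
\end{aligned}$$

An lsc convex function that is finite somewhere is proper, and a convex function $h$ with $\operatorname{cl}h$ proper satisfies $h^{**}=\operatorname{cl}h$. If $h_1,h_2\in\Gamma(X)$ have a common point of finiteness, then (cf. [10, Lemma 2.3])

$$\operatorname{epi}(h_1+h_2)^*=\operatorname{cl}(\operatorname{epi}h_1^*+\operatorname{epi}h_2^*).\tag{2.1}$$

We shall use the closed subspace

$$N_A:=\{y\in Y:\ \langle y^*,y\rangle=0\ \text{ for all }y^*\in Y_A^*\}.$$

The annihilator of the graph of $A$ consists of the pairs $(-A^*y^*,y^*)$ with $y^*\in Y_A^*$. Hence the closure of the graph in $X\times Y$ is $\{(x,y):y-Ax\in N_A\}$, and the graph is closed in $X\times Y$ if and only if $N_A=\{0\}$.

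De Wilde's closed graph theorem states that a linear map with closed graph from an ultrabornological space into a webbed space is continuous. Both classes are stable under quotients by closed subspaces, and both contain all Fréchet spaces and all (LF)-spaces (see [11, Chapter 24]).

A *closed operator* from a Banach space $E$ to a Banach space $Y$ is a linear map $T:D\to Y$, defined on a subspace $D\subseteq E$, whose graph is closed in $E\times Y$. A *core* of $T$ is a subspace of $D$ that is dense for the graph norm. Unless stated otherwise, $D$ and its subspaces carry the norm of $E$.

Finally, we use Mazur's theorem that the closed convex hull of a null sequence in a Banach space is compact.

## 3. A separation condition

In this section $X$ and $Y$ are arbitrary locally convex Hausdorff spaces.

**DEFINITION 3.1.** *The operator $A$ satisfies the condition $(SC)$ if every nonempty closed convex set $C\subseteq Y$ such that*

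$$\inf_{y\in C}\langle y^*,y\rangle\le0\quad\text{for all }y^*\in Y_A^*\tag{3.1}$$

*meets $A(U)$ for every neighborhood $U$ of $0$ in $X$.*

**LEMMA 3.2.** *If $A$ is continuous or open, then it satisfies $(SC)$.*

*Proof.* Let $C$ be a nonempty closed convex set disjoint from $A(U)$, where $U$ is an absolutely convex neighborhood of $0$. If $A$ is continuous, then $Y_A^*=Y^*$, and (3.1) fails because $0\notin C$. If $A$ is open, there is $y^*\in Y^*$ with $\inf_Cy^*\ge\sup_{A(U)}y^*>0$. Then $y^*\circ A$ is bounded on $U$, so $y^*\in Y_A^*$ and (3.1) fails again. □

The next lemma converts a failure of $(SC)$ into a convex function.

**LEMMA 3.3.** *If $A$ does not satisfy $(SC)$, then there exist a nonnegative $g\in\Gamma(Y)$ and a neighborhood $U$ of $0$ in $X$ such that*

$$g(0)=1,\qquad g(Ax)\ge1-\varepsilon\quad\text{for all }\varepsilon\in(0,1),\ x\in\varepsilon U,\tag{3.2}$$

$$g^*(0)=0,\qquad g^*(y^*)\ge0\quad\text{for all }y^*\in Y_A^*.\tag{3.3}$$

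*Proof.* Take a nonempty closed convex set $C$ satisfying (3.1) and an absolutely convex neighborhood $U$ of $0$ with $A(U)\cap C=\emptyset$. Define $g$ by

$$\operatorname{epi}g=\operatorname{cl}\operatorname{co}\big[(C\times[0,+\infty))\cup(\{0\}\times[1,+\infty))\big].$$

Then $g\ge0$, $g=0$ on $C$, and $g(0)\le1$. Thus $g^*(0)=0$ and $g^*(y^*)\ge\sup_Cy^*$. Applying (3.1) to $-y^*$ gives (3.3).

Suppose that $g(y)<1-\varepsilon$. The point $(y,g(y))$ is the limit of a net $(s_ic_i,r_i)$ with $c_i\in C$, $s_i\in[0,1]$, and $r_i\ge1-s_i$. Along a subnet, $s_i\to s\ge 1-g(y)>\varepsilon$, and therefore $y/s\in C$. If $y=Ax$ with $x\in\varepsilon U$, then $y/s\in A(U)\cap C$, which is impossible. This proves the inequality in (3.2). Letting $\varepsilon\to0$ with $x=0$ gives $g(0)=1$. □

**THEOREM 3.4.** *The following statements are equivalent:*

(i) *The equivalence (1.1) holds for every admissible pair $(f,g)$.*

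(ii) *$A$ satisfies $(SC)$.*

(iii) *$\operatorname{epi}(g\circ A)^*=\operatorname{cl}Q_g$ for every $g\in\Gamma(Y)$ such that $\operatorname{cl}(g\circ A)$ is proper.*

*Proof.* (i) ⇒ (ii) Suppose that $(SC)$ fails. Take $g$ from Lemma 3.3 and let $f=\delta_{\{0\}}$. By (3.2), $\operatorname{cl}(g\circ A)(0)=1$. Hence the pair is admissible, and both sides of $(ClS)_A$ equal $1+\delta_{\{0\}}$. By (3.3),

$$\operatorname{epi}f^*+Q_g=X^*\times[0,+\infty),$$

so $(RC)_A$ holds. However, $\operatorname{epi}(f+g\circ A)^*=X^*\times[-1,+\infty)$, and $(CC)_A$ fails.

(ii) ⇒ (iii) Let $\tilde g$ be the lsc hull of $g$ for the topology $\sigma:=\sigma(Y,Y_A^*)$. Since $A$ is continuous into $(Y,\sigma)$, we have $\tilde g\circ A\le\operatorname{cl}(g\circ A)$.

Conversely, let $\tilde g(Ax)<r$. Then $Ax$ belongs to the $\sigma$-closure of $\{g\le r\}$, so the closed convex set $\{g\le r\}-Ax$ satisfies (3.1). By $(SC)$, every neighborhood of $x$ contains a point at which $g\circ A\le r$. Consequently,

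$$\tilde g\circ A=\operatorname{cl}(g\circ A).$$

In particular, $\tilde g$ is finite somewhere, hence proper. It is constant on cosets of $N_A$, and the biconjugation theorem in the Hausdorff space $(Y,\sigma)/N_A$ gives

$$\tilde g(y)=\sup_{y^*\in Y_A^*}\{\langle y^*,y\rangle-g^*(y^*)\}.$$

Therefore the convex function $\varphi(x^*):=\inf\{r:(x^*,r)\in Q_g\}$ has the proper conjugate $\varphi^*=\operatorname{cl}(g\circ A)$ on $X$. It follows that $(g\circ A)^*=\varphi^{**}=\operatorname{cl}\varphi$, and the epigraph of this function is $\operatorname{cl}Q_g$.

(iii) ⇒ (i) This is the argument of [10, Proposition 3.8]. Let $(f,g)$ be admissible and put

$$h:=\operatorname{cl}f+\operatorname{cl}((\operatorname{cl}g)\circ A)\in\Gamma(X).$$

By (2.1) and by (iii) applied to $\operatorname{cl}g$, we have $\operatorname{epi}h^*=\operatorname{cl}(\operatorname{epi}f^*+Q_g)$. Since $h\le f+g\circ A$, the condition $(ClS)_A$ is equivalent to $(f+g\circ A)^*=h^*$, that is, to

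$$\operatorname{epi}(f+g\circ A)^*=\operatorname{cl}(\operatorname{epi}f^*+Q_g).$$

The epigraph of a conjugate is closed, so (1.1) follows. □

## 4. Operators between ultrabornological webbed spaces

When the graph of $A$ is not closed, testing $(SC)$ on sets of dimension at most two already gives strong information.

**LEMMA 4.1.** *Let $X,Y$ be locally convex Hausdorff spaces. Suppose that $A$ satisfies $(SC)$ and that $N_A\ne\{0\}$. Then $A$ is surjective, and $N_A\subseteq A(U)$ for every neighborhood $U$ of $0$.*

*Proof.* Every singleton in $N_A$ satisfies (3.1), which proves the second assertion. Fix $u\in N_A\setminus\{0\}$, so that $u\in AX$, and suppose that $e\in Y\setminus AX$. The vectors $u,e$ are linearly independent, and

$$C:=\{su+te:\ t>0,\ st\ge1\}$$

is a closed convex set disjoint from $AX$. For $y^*\in Y_A^*$ we have $\langle y^*,t^{-1}u+te\rangle=t\langle y^*,e\rangle\to0$ as $t\downarrow0$. Thus $C$ satisfies (3.1), contrary to $(SC)$. □

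**THEOREM 4.2.** *Suppose that each of $X$ and $Y$ is ultrabornological and webbed. Then (1.1) holds for every admissible pair if and only if $A$ is continuous or open.*

*Proof.* In view of Lemma 3.2 and Theorem 3.4, it suffices to show that a discontinuous $A$ satisfying $(SC)$ is open. By the closed graph theorem, $N_A\neq\{0\}$, so Lemma 4.1 applies.

The subspace $M:=A^{-1}(N_A)=\bigcap_{y^*\in Y_A^*}\ker A^*y^*$ is closed, and $A$ induces a bijection $X/M\to Y/N_A$. The graph of this bijection is closed, because it is defined by the equations

$$\langle A^*y^*,x\rangle=\langle y^*,y\rangle,\qquad y^*\in Y_A^*.$$

Its inverse is therefore continuous. Hence $A(U)+N_A$ is a neighborhood of $0$ for every neighborhood $U$ of $0$. By Lemma 4.1, this set is contained in $A(U+U)$. Thus $A$ is open. □

*Remark* 4.1. Every discontinuous linear functional is open, so continuity is not necessary for (1.1). On the other hand, an open injective operator between Banach spaces is an isomorphism. Thus, for every discontinuous injective operator between Banach spaces, (1.1) fails for some admissible pair.

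## 5. Unbounded operators

Throughout this section $X$ is a normed space with completion $\widehat X$, and $Y$ is a Banach space. A discontinuous operator may now have $N_A=\{0\}$, and infinite dimensional test sets are needed.

**LEMMA 5.1.** *Suppose that $A$ satisfies $(SC)$. Let $x_n\to0$ in $X$ and $\|Ax_n\|\to\infty$, and let $K\subseteq Y$ be a closed convex set containing all the points $Ax_n$. Then $AX+\operatorname{span}K=Y$.*

*Proof.* By the uniform boundedness principle, after passing to a subsequence, there is $\ell\in Y^*$ with $\langle\ell,Ax_n\rangle\ge n$ for all $n$. Let $e\in Y$ and put

$$C:=\{k+te:\ k\in K,\ t\in[0,1],\ t\langle\ell,k\rangle\ge1\}.$$

The pairs $(k,t)$ occurring here form a closed convex set. Since $t$ ranges over a compact interval, $C$ is closed and convex. It contains the points $Ax_n+e/n$, along which every $y^*\in Y_A^*$ tends to $0$. By $(SC)$, some point $k+te$ of $C$ lies in $AX$. As $t>0$, we obtain $e\in AX+\operatorname{span}K$. □

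**PROPOSITION 5.2.** *Suppose that $A$ is discontinuous and satisfies $(SC)$.*

(i) *The closure $G$ of the graph of $A$ in $\widehat X\times Y$ projects onto $Y$. In particular, $AX$ is dense.*

(ii) *If $W_1,W_2,\dots$ are closed absolutely convex subsets of $Y$ and $AX\subseteq\bigcup_j\operatorname{span}W_j$, then some $\operatorname{span}W_j$ has finite codimension.*

*Proof.* (i) Choose $x_n\to0$ with $\|Ax_n\|\to\infty$, and let $Z$ be the closed convex hull of $\{x_n\}$ in $\widehat X$. Since $Z$ is compact, the convex set

$$K:=\{y:\ (z,y)\in G\text{ for some }z\in Z\}$$

is closed. The projection of $G$ contains $AX+\operatorname{span}K$, which equals $Y$ by Lemma 5.1.

(ii) If $N_A\ne\{0\}$, then $AX=Y$ by Lemma 4.1, and the assertion follows from Baire's theorem.

Let $N_A=\{0\}$. Then $A$ is unbounded on every subspace $X_0$ of finite codimension. Indeed, $Y$ is complete and the graph of $A$ is closed in $X\times Y$, so a bound on $X_0$ would extend to its closure in $X$. An operator that is bounded on a closed subspace of finite codimension is continuous.

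Suppose that every $\operatorname{span}W_j$ has infinite codimension, and renumber so that each set occurs infinitely often. We choose $x_n\in X$ and $v_n\in Y^*$ alternately. First take $x_n$ with

$$\|x_n\|\le1/n,\qquad\|Ax_n\|\ge n,\qquad\langle v_i,Ax_n\rangle=0\quad(i<n).$$

The closed absolutely convex set $W_n+\operatorname{co}\{\pm Ax_1,\dots,\pm Ax_n\}$ spans a proper subspace, so its polar is unbounded. Take $v_n$ in this polar with $\|v_n\|\ge n$.

The set $K:=\{y:|\langle v_n,y\rangle|\le1\text{ for all }n\}$ contains every $Ax_n$. By Lemma 5.1,

$$Y=AX+\operatorname{span}K=\bigcup_{j,m\ge1}m(W_j+K).$$

For each $j$, we have $|v_n|\le2$ on $W_j+K$ for infinitely many $n$. Hence $W_j+K$ is nowhere dense, contrary to Baire's theorem. □

**THEOREM 5.3.** *Suppose that $X=\bigcup_{j\ge1}X_j$, where each subspace $X_j$ has a Fréchet topology for which the inclusion $X_j\to X$ and the restriction $A|_{X_j}$ are continuous. Then (1.1) holds for every admissible pair if and only if $A$ is continuous or open.*

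*Proof.* As before, it suffices to show that a discontinuous $A$ satisfying $(SC)$ is open. There is an index $j$ such that $\operatorname{span}\operatorname{cl}A(V)$ has finite codimension for every absolutely convex neighborhood $V$ of $0$ in $X_j$. Otherwise, choosing one exceptional neighborhood for each $j$ would contradict Proposition 5.2(ii).

Fix this $j$ and put $Y_j:=\operatorname{cl}A(X_j)$. Given $V$, let $W:=\operatorname{cl}A(V)$, and let $F$ be a finite dimensional algebraic complement of $\operatorname{span}W$, with closed unit ball $B_F$. The set $W+B_F$ is closed, absolutely convex, and absorbing, so it is a neighborhood of $0$. Thus the projection onto $F$ along $\operatorname{span}W$ is bounded. It follows that $\operatorname{span}W$ is closed, hence equal to $Y_j$, and that $W=(W+B_F)\cap Y_j$ is a neighborhood of $0$ in $Y_j$.

This holds for every $V$. By the Banach–Schauder lemma (the second step in the proof of the open mapping theorem), $A:X_j\to Y_j$ is open and onto. So $AX$ contains a closed subspace of finite codimension and is itself closed. By Proposition 5.2(i), $AX=Y$.

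Finally, let $U$ be an absolutely convex neighborhood of $0$ in $X$. The absolutely convex set $A(U)$ contains a neighborhood of $0$ in $Y_j$. Being absorbing, it also contains a neighborhood of $0$ in a finite dimensional complement of $Y_j$. Hence it is a neighborhood of $0$ in $Y$. □

Taking for every $X_j$ the domain with its graph norm, and using the open mapping theorem, we obtain the following corollary.

**COROLLARY 5.4.** *For a closed operator between Banach spaces, (1.1) holds for every admissible pair if and only if the operator is bounded or surjective.*

*Example* 5.1. Let $\Omega=(0,1)^d$, let $X=H^1(\Omega)$ with the norm of $L^2(\Omega)$, and let $A=\nabla:X\to L^2(\Omega)^d$. This operator is closed and unbounded, and it is surjective only when $d=1$. Hence it satisfies $(SC)$ if and only if $d=1$, although its range is closed for every $d$. For $d=1$, Theorem 5.3 shows that $(SC)$ is lost on restriction to the polynomials, to $C^\infty[0,1]$, or to the Lipschitz functions.

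## 6. Operators with Borel graph

We now show that the hypothesis on $X$ in Theorem 5.3 cannot be replaced by Borel measurability of the graph. We need a proper subspace meeting all infinite dimensional closed convex sets. In a separable Banach space, a Bernstein-type transfinite induction produces one, but gives no measurability. Our construction uses instead thin neighborhoods of lattices at rapidly decreasing scales, an idea familiar from constructions of small additive subgroups of $\mathbb R$ (cf. [7]).

Let $Y$ be an infinite dimensional separable Banach space. Choose $\phi_0,\phi_1,\ldots\in Y^*$ separating the points of $Y$, with $\|\phi_i\|\le1/3$. To $y\in Y$ associate the entire function

$$\hat y(t):=\sum_{i\ge0}\langle\phi_i,y\rangle\frac{t^i}{i!}.$$

The map $y\mapsto\hat y$ is linear and injective. For $n,k\ge1$, define $J_{n,k}:Y\to\mathbb R^k$ by

$$J_{n,k}y:=\big(\hat y(1/n),\ \hat y'(1/n),\ \dots,\ \hat y^{(k-1)}(1/n)\big).$$

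We give $\mathbb R^k$ the maximum norm, so that $\|J_{n,k}\|\le1$. By a *cube* we mean a closed cube with sides parallel to the axes.

**LEMMA 6.1.** *Let $C\subseteq Y$ be an infinite dimensional convex set and let $k\ge1$. Then $J_{n,k}(C)$ contains a cube of side $2^{-n}$ for all sufficiently large $n$.*

*Proof.* The set $C$ contains a parallelepiped $c+\{\sum_{i=1}^ka_iu_i:|a_i|\le1\}$ with $u_1,\dots,u_k$ linearly independent. Let $H(t)$ be the Wronskian matrix of $\hat u_1,\dots,\hat u_k$. The Wronskian of linearly independent analytic functions is not identically zero (see [2]), so $\det H$ vanishes to at most finite order at $0$. By Cramer's rule, $\|H(1/n)^{-1}\|=O(n^p)$ for some $p$. In particular, this norm is at most $2^n$ for large $n$. The conclusion follows from

$$J_{n,k}(C)\supseteq J_{n,k}c+H(1/n)\big([-1,1]^k\big).\qquad\square$$

**THEOREM 6.2.** *Every infinite dimensional separable Banach space $Y$ contains a proper Borel linear subspace $R$ that meets every infinite dimensional closed convex subset of $Y$.*

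*Proof.* Define recursively

$$\varepsilon_0:=1,\qquad q_n:=2^n/\varepsilon_{n-1},\qquad\varepsilon_n:=q_n^{-n}\quad(n\ge1).$$

Then $q_n\ge2^n$ and $\varepsilon_n\le2^{-n}\varepsilon_{n-1}$. For positive integers $n,k,r,M$, let $L(n,k,r,M)$ be the union of all subspaces of $\mathbb R^k$ spanned by $r$ vectors of $\mathbb Z^k$, not necessarily independent, of norm at most $Mq_n$. Put

$$F(k,r,M):=\{y\in Y:\ \operatorname{dist}(J_{n,k}y,\,L(n,k,r,M))\le M\varepsilon_n\ \text{ for all }n\ge M\}$$

and

$$R:=\bigcup_{r\ge1}\ \bigcap_{k\ge1}\ \bigcup_{M\ge1}F(k,r,M).$$

Each $F(k,r,M)$ is closed, so $R$ is Borel. It is a linear subspace, because

$$F(k,r,M)+F(k,r',M')\subseteq F(k,r+r',M+M'),$$

and $aF(k,r,M)\subseteq F(k,r,M')$ whenever $M'\ge\max\{1,|a|\}M$.

We show next that $R\ne Y$. Since $R\subseteq\bigcup_{r,M}F(r+1,r,M)$, it suffices by Baire's theorem to check that $F(k,r,M)$ contains no ball when $k=r+1$. In this case $L(n,k,r,M)$ is covered by at most $(2Mq_n+1)^{kr}$ hyperplanes. Write such a hyperplane as $\{\xi:b\cdot\xi=0\}$ with $\max_i|b_i|=1$. Points within distance $M\varepsilon_n$ of it satisfy $|b\cdot\xi|\le kM\varepsilon_n$. In a cube of side $s$, they occupy a volume of at most $2kM\varepsilon_ns^{k-1}$.

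If $F(k,r,M)$ contained a ball, then by Lemma 6.1 these slabs would cover a cube of side $2^{-n}$ for all large $n$. Comparing volumes would give

$$2^{-n}\le2kM(2Mq_n+1)^{kr}q_n^{-n}.$$

This is false for large $n$, since $q_n\ge2^n$. Thus $R\neq Y$.

Now let $C$ be an infinite dimensional closed convex set. Intersecting it with a closed ball centered at one of its points, we may assume that $\operatorname{diam}C\le1$. Let $k(n)$ be the largest $k\le n$ such that $J_{n,k}(C)$ contains a cube of side $2^{-n}$, with $k(n)=0$ if there is none. By Lemma 6.1, $k(n)\to\infty$.

We construct sets $C=C_0\supseteq C_1\supseteq\cdots$ such that $C_n$ is a translate of $\varepsilon_nC$. Suppose that $C_{n-1}$ is given. If $k(n)\ge1$, then $J_{n,k(n)}(C_{n-1})$ contains a cube of side $2^{-n}\varepsilon_{n-1}=1/q_n$. Hence there is $c_n\in C_{n-1}$ such that

$$q_nJ_{n,k(n)}c_n\in\mathbb Z^{k(n)}.\tag{6.1}$$

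If $k(n)=0$, take any $c_n\in C_{n-1}$. In either case set

$$C_n:=c_n+\frac{\varepsilon_n}{\varepsilon_{n-1}}(C_{n-1}-c_n).$$

By convexity, $c_n\in C_n\subseteq C_{n-1}$.

By completeness, the sets $C_n$ have a common point $y$, and $\|y-c_n\|\le\varepsilon_n$. Fix $k$, and choose an integer $M\ge\sup_{c\in C}\|c\|$ such that $k(n)\ge k$ for all $n\ge M$. For these $n$, (6.1) shows that $q_nJ_{n,k}c_n$ is an integer vector of norm at most $Mq_n$. Hence $J_{n,k}c_n\in L(n,k,1,M)$, while $\|J_{n,k}y-J_{n,k}c_n\|\le\varepsilon_n$. Thus $y\in F(k,1,M)$. Since $k$ was arbitrary, $y\in R\cap C$. □

**THEOREM 6.3.** *Let $T:D\to Y$ be a closed unbounded operator from a Banach space $E$ to a separable Banach space $Y$. The following statements are equivalent:*

(i) *$T$ is surjective.*

(ii) *$T$ has a core $X$ such that $A:=T|_X$ satisfies (1.1) for every admissible pair.*

(iii) *$T$ has a core as in* (ii) *for which, in addition, the graph of $A$ is Borel in $E\times Y$ and $A$ is neither continuous nor open.*

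*Proof.* The restriction of $T$ to any core is unbounded, and its graph is dense in that of $T$. Hence (ii) ⇒ (i) follows from Theorem 3.4 and Proposition 5.2(i). The implication (iii) ⇒ (ii) is trivial.

(i) ⇒ (iii) Since $T$ is closed, $Y_T^*$ separates the points of $Y$. If $Y$ were finite dimensional, this would give $Y_T^*=Y^*$ and $T$ would be bounded. So Theorem 6.2 applies. With $R$ as in that theorem, put $X:=T^{-1}(R)$.

The subspace $R$ meets every closed ball, so it is dense. Since $T$ is open for the graph norm, $X$ is a core. Consequently, $A$ is discontinuous and $Y_A^*=Y_T^*$. The graph of $A$ is the intersection of the graph of $T$ with $E\times R$, so it is Borel. Moreover, $AX=R\ne Y$, so $A$ is not open.

It remains to verify $(SC)$. Let $C$ be a nonempty closed convex set satisfying (3.1), and let $\varepsilon>0$. The operator $T$ is open, so Lemma 3.2 gives $z_n\in D$ with

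$$z_n\to0,\qquad\|z_n\|\le\varepsilon,\qquad Tz_n\in C.$$

Let $Z$ be the closed convex hull of $\{z_n\}$ in $E$. Since $Z$ is compact and $T$ is closed, the convex set $C':=C\cap T(Z\cap D)$ is closed.

If $C'$ is infinite dimensional, then it meets $R$. If it is finite dimensional, then the restrictions of the elements of $Y_T^*$ exhaust the dual of $\operatorname{span}C'$. Each of them tends to $0$ along $(Tz_n)$, so $Tz_n\to0$ and $0\in C'\cap R$. In both cases there is $x\in Z\cap X$ with $Ax\in C$. Since $\|x\|\le\varepsilon$, the condition $(SC)$ holds. □

*Remark* 6.1. For $d/dt$ in $L^2(0,1)$, the condition $(SC)$ thus holds on $H^1(0,1)$, fails on the three cores in Example 5.1, and holds on some proper core with Borel graph. Theorem 6.3 identifies the closures of the exceptional closable operators. We do not give a structural description of all their domains.

## 7. Duality gaps for closed operators

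We finish with two familiar problems: regularization by a squared norm, and least squares with a convex penalty. Recall that $A$ is *bounded below* if $\|Ax\|\ge c\|x\|$ for some $c>0$ and all $x\in X$.

**THEOREM 7.1.** *Let $A$ be a closed operator, with domain $X$, from a reflexive Banach space $E$ to a reflexive Banach space $Y$.*

(i) *Let $f=\frac12\|\cdot\|^2$. Then $v(P_A)=v(D_A)$ for every nonnegative $g\in\Gamma(Y)$ with $AX\cap\operatorname{dom}g\ne\emptyset$ if and only if $A$ is bounded or surjective.*

(ii) *Let $g=\frac12\|\cdot\|^2$. Then $v(P_A)=v(D_A)$ for every nonnegative $f\in\Gamma(X)$ if and only if $A$ is bounded or bounded below.*

*Proof.* We first recall a standard fact. Let $B$ be a bounded operator from a reflexive Banach space $Z$ into a normed space $W$, and let $h\in\Gamma(W)$ be nonnegative. By weak compactness of balls in $Z$, the proper convex function $w\mapsto\inf_z\{\frac12\|z\|^2+h(Bz+w)\}$ is lsc. Biconjugation at $w=0$ gives

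$$\inf_{z\in Z}\{\tfrac12\|z\|^2+h(Bz)\}=\sup_{w^*\in W^*}\{-\tfrac12\|B^*w^*\|^2-h^*(w^*)\}.\tag{7.1}$$

(i) If $A$ is bounded, then $X$ is closed in $E$ and (7.1) applies. Suppose that $A$ is surjective, hence open. Since $f$ is continuous, Fenchel's duality theorem gives $x^*\in X^*$ with

$$v(P_A)=-f^*(-x^*)-(g\circ A)^*(x^*).$$

As $(g\circ A)^*(x^*)$ is finite, $x^*$ vanishes on $\ker A$. Thus $x^*=y^*\circ A$ for a linear functional $y^*$, which is continuous because $A$ is open. By surjectivity, $g^*(y^*)=(g\circ A)^*(x^*)$, so $v(P_A)=v(D_A)$.

If $A$ is neither bounded nor surjective, then $(SC)$ fails by Corollary 5.4 and Theorem 3.4. Take $g$ from Lemma 3.3. By (3.2), $g\circ A\ge1/2$ on a ball about $0$, so $v(P_A)>0$. By (3.3), $v(D_A)=0$.

(ii) If $A$ is bounded, then Fenchel's duality theorem applies, since $g$ is continuous. If $A$ is bounded below, then $AX$ is closed. Apply (7.1) with $Z=AX$, $W=X$, $B=A^{-1}$, and $h=f$; its left-hand side is $v(P_A)$. For $x^*\in X^*$, a norm-preserving extension $y^*\in Y^*$ of $-B^*x^*$ belongs to $Y_A^*$ and satisfies $-A^*y^*=x^*$. Hence the right-hand side of (7.1) is at most $v(D_A)$, and there is no gap.

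Suppose now that $A$ is neither bounded nor bounded below. By the uniform boundedness principle, there are $\ell\in Y^*\setminus Y_A^*$ with $\|\ell\|=1$, and $m\in X^*$ unbounded above on $\{x:\|Ax\|\le1\}$. Choose $x_n,e_n\in X$ such that

$$x_n\to0,\qquad\langle\ell,Ax_n\rangle=2,\qquad\|Ae_n\|\le1/n,\qquad\langle m,e_n\rangle\ge r_n:=n\|Ax_n\|.$$

Let $C$ be the closed convex hull in $X$ of the points $x_n+e_n$. We claim that

$$\langle\ell,Ax\rangle\ge1\quad\text{for all }x\in C.\tag{7.2}$$

Write $x=\lim_ju_j$, where $u_j=\sum_na_{jn}(x_n+e_n)$ are finite convex combinations. Applying $m$ shows that the sums $\sum_na_{jn}r_n$ are bounded by some constant $M$. Hence

$$Au_j\in M\operatorname{co}\big(\{0\}\cup\{Ax_n/r_n:n\ge1\}\big)+\operatorname{co}\{Ae_n:n\ge1\}.$$

Both sequences on the right tend to $0$, so this set is relatively compact. A subsequence of $(Au_j)$ therefore converges, and its limit is $Ax$ because $A$ is closed. Since $\langle\ell,Au_j\rangle\ge1$, we obtain (7.2).

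Take $f=\delta_C$. By (7.2), $v(P_A)\ge1/2$. For every $y^*\in Y_A^*$, however,

$$f^*(-A^*y^*)\ge-\lim_n\big(\langle A^*y^*,x_n\rangle+\langle y^*,Ae_n\rangle\big)=0.$$

Thus $v(D_A)\le0$. □
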